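# Estimating the Rank of an Induced Decision Tree

Claude

*Autonomous unpublished manuscript*

Kim [1993] bounds the error of pruning in terms of the rank $k$ of the decision tree induced from the sample, and suggests that an a priori estimate of $k$ would tighten the resulting sample size. We determine what such estimates can give. For $m$ uniform examples on $n$ variables, with $(\log n)^2\le m\le 2^n$, we show that with high probability

$$k\le \log m-\log\log(n-\log m+4)-\log\log\log m+O(1)$$

for all targets at once. A matching lower bound holds for parity, and for every fixed target under persistent label noise of constant rate. The rank of a random Boolean function is $n-\log\log n+O(1)$ and is concentrated on two consecutive values. For any target and distribution, a random pilot sample of size $m'$ and rank $k'$ shows, at any fixed confidence, that $k\le k'+\log(m/m')+\log\log n+\log\log(k'+2)+O(1)$. We give an example attaining this bound up to the additive constant. For a fixed pruning rank and almost all targets, knowing $k$ lowers Kim's sample size formula by a factor of only $\Theta(\log^2 n)$.

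## I. Introduction

Ehrenfeucht and Haussler [1989] gave a procedure, Findmin, that finds a decision tree of minimum rank consistent with a sample $S$. If this rank is $k$, the procedure takes time $O(|S|(n+1)^{2k})$. Kim [1993] prunes the output to a smaller rank and bounds the pruning error by a function of $k$. Since $k$ is not known before sampling, Kim's sample size uses the worst case $k=n$. Estimating $k$ is left there as an open problem.

Some bounds follow from earlier work. A sample of $m$ examples has rank at most $\log m$. Dahiya and Mahajan [2022] compute the rank of several explicit functions and show that rank is at least the minimum certificate size. A random function is unlikely to be constant on any subcube of dimension $\lceil\log n\rceil+1$, so its rank is at least $n-\log n-O(1)$ with high probability. Devroye and Kruszewski [1996] find the leading term $\log m$ for the rank, or Horton–Strahler number, of a symmetric random trie, where the order of the variables is fixed.

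For top-down heuristics, Oates and Jensen [1997] study experimentally how tree size grows with the sample, and Blanc et al. [2020] estimate performance from few labelled examples. We know of no earlier result that determines the minimum rank of a random sample or a random function up to an additive constant, or that extrapolates it from a subsample.

In this paper we obtain such results. They rest on one observation. Chance gaps in a sample lower its rank, but each further unit that is saved roughly squares the number of levels of the tree needed to save it. A tree of rank $k$ therefore saves about $\log\log k$ units.

Section II gives definitions. Section III proves the lower bounds and the pilot estimate, and Section IV proves the upper bounds. Section V combines them for uniform samples, and Section VI sharpens them for random functions. Section VII returns to Kim's sample size. Section VIII lists what remains open.

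## II. Samples and Their Rank

### 1. Definitions

We write $\log$ for the logarithm to base 2. *With high probability* means with probability $1-o(1)$ as $n\to\infty$. The letters $C$ and $c$, without subscripts, denote positive constants that may change between occurrences.

**Definition II.0** *(Rank)*: A leaf has rank 0. A tree whose subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if $r_0\ne r_1$, and $r_0+1$ otherwise.

A *sample* $S$ is a finite list of examples $(x,f(x))$ of a function $f:\{0,1\}^n\to\{0,1\}$. Repetitions are allowed. The rank $r(S)$ is the least rank of a decision tree consistent with $S$, and $r(f)$ is the rank of the truth table of $f$.

A variable divides a sample into two *sides* according to its value. It is *informative* if both sides are nonempty. The *thinned sample* $S_p$ keeps each example of $S$ independently with probability $p$.

**Definition II.1** *(Separation rank)*: For $Y\subseteq\{0,1\}^n$, let $\sigma(Y)$ be the least rank of a decision tree that sends distinct points of $Y$ to distinct leaves.

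If $Y$ is the set of instances of $S$, then $r(S)\le\sigma(Y)$. Neither measure increases when examples are deleted. Both obey the *joining rule*: if one side of some variable has rank at most $a$ and the other has rank at most $a-1$, then the whole has rank at most $a$.

Table 1 illustrates the effect of deletions. One deletion saves the first unit of rank. The second unit needs a deletion in each of several branches.

Table 1: Deleting examples from the parity of three variables

| Deleted instances | Rank |
|---|---|
| none | 3 |
| (1,1,1) | 2 |
| (1,1,1), (1,0,0), (0,1,0) | 1 |

### 2. Basic properties

Call a sample *$j$-critical* if it has rank at least $j$ and no proper subsample does. Part (b) below is a form of the Delayer's strategy in the game of Pudlák and Impagliazzo [2000].

**Lemma II.2:**

a) Let $W$ have an informative variable, and let $W'\subseteq W$ have rank at most $a$, where $a\ge1$. Then some variable informative on $W$ divides $W'$ into a side of rank at most $a$ and a side of rank at most $a-1$.

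b) Let $j\ge1$. A $j$-critical sample has an informative variable, and both sides of every informative variable have rank at least $j-1$. Every sample of rank at least $j$ has at least $2^{j-1}$ examples of each label.

c) If every subset of $Y$ with at most $s$ points has separation rank at most 1, then $2^{\sigma(Y)}\le\max(2,4|Y|/s)$. The hypothesis always holds for $s=2$.

**Proof:** a) If $r(W')=0$, any informative variable will do. Otherwise take a smallest tree of rank at most $a$ consistent with $W'$. Its root variable is informative on $W'$, since otherwise one subtree could replace the tree. Both subtrees have rank at most $a$, and they do not both have rank $a$.

b) Both labels occur, so some variable is informative. The sides of any informative variable are proper subsamples and have rank at most $j-1$. If one had rank at most $j-2$, the joining rule would give rank at most $j-1$ for the whole. The last claim follows by induction on $j$, passing to a critical subsample.

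c) We show by induction on $|Y|$ that $|Y|\le s2^i$ implies $\sigma(Y)\le i+1$, for all $i\ge0$. This holds if $|Y|\le s$. Otherwise split on an informative variable. The smaller side has at most $s2^{i-1}$ points, so its separation rank is at most $i$. The larger side has separation rank at most $i+1$. Apply the joining rule. ■

## III. Lower Bounds on the Rank of a Thinned Sample

### 1. A recurrence

In each application, $F(j,a)$ will bound the probability that a random sample with $j$ levels of structure has rank at most $a$. It will satisfy

$$F(j,0)\le 2e^{-p2^{j-1}}\quad(j\ge1),\qquad F(j,a)\le 2\nu_j\,F(j-1,a)\,F(j-1,a-1)\quad(j\ge2,\ a\ge1),\tag{1}$$

where $\nu_j\ge 1$ bounds the number of possible root variables. Put $\tau(a)=\lceil\log\log(a+2)\rceil+1$.

**Lemma III.0:** Let $0<p\le1$, and let numbers $F(j,a)\in[0,1]$ satisfy (1). Suppose that $L\ge1$ and the integer $J$ satisfy

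$$p2^J\ge2^{10}L,\qquad \ln(2\nu_{J+i})\le L\log(i+2)\quad\text{for all } i\ge1.$$

a) For every $a\ge0$, $F(J+\tau(a)+a,\,a)\le e^{-L\log(a+2)}$.

b) For every $t\ge0$, there is an $a$ with $F(J+t+a,\,a)\le\exp(-2^{2^t})$.

**Proof:** Put $c_t(a)=-L^{-1}\ln F(J+t+a,a)\in[0,\infty]$ for $t\ge0$, and put $c_{-1}(a)=0$. By (1), $c_t(0)\ge2^{t+9}-1\ge2^{t+8}$, and

$$c_t(a)\ge c_t(a-1)+c_{t-1}(a)-\log(t+a+2)\qquad(a\ge1).\tag{2}$$

Define

$$P_t=2^{2^t+t+7},\qquad w_t=2^{2^t+3},\qquad h_t=2^{t+3},\qquad a_0=0,\qquad a_{t+1}=a_t+w_t.$$

We prove by induction on $t$ that

$$c_t(a)\ge2^{t+8}\ \text{ for }0\le a\le a_t,\qquad c_t(a_t)\ge P_t.\tag{3}$$

This holds for $t=0$. Assume it for $t$. Since $a_{t+1}\le2w_t$, the term subtracted in (2) is at most $2^t+5\le h_t$ at levels $t$ and $t+1$, for all $a\le a_{t+1}$.

For $1\le a\le a_t$ we have $c_t(a)\ge h_t$, so $c_{t+1}$ does not decrease on $[0,a_t]$. For $a_t<a\le a_{t+1}$, inequality (2) at level $t$ gives

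$$c_t(a)\ge P_t-w_th_t=P_t/2.$$

So $c_{t+1}$ gains at least $P_t/2-h_t\ge P_t/4$ at each of these $w_t$ steps. Hence $c_{t+1}\ge c_{t+1}(0)\ge2^{t+9}$ on $[0,a_{t+1}]$, and $c_{t+1}(a_{t+1})\ge w_tP_t/4=P_{t+1}$. This proves (3).

Part (b) follows by taking $a=a_t$. For (a), take $t=\tau(a)$. Then $a\le2^{2^{t-1}}\le a_t$ and $2^{t+8}\ge\log(a+2)$. ■

### 2. Estimating the rank from a pilot sample

**Theorem III.1** *(A distribution-free estimate)*: Let $S$ be any sample of $m$ examples on $n$ variables. Let $S'$ consist of $m'$ of them, $1\le m'\le m$, chosen uniformly without replacement. For $0<\delta\le1/2$, with probability at least $1-\delta$,

$$r(S')\le r(S)\le r(S')+\log\frac m{m'}+\log\ln\frac{2n}\delta+\log\log(r(S')+2)+13.$$

**Proof:** Put $p=m'/(2m)$. Let $F(j,a)$ be the maximum of $\operatorname{Prob}\{r(W_p)\le a\}$ over subsamples $W$ of $S$ with $r(W)\ge j$. Let it be 0 if there are none. By monotonicity we need consider only $j$-critical $W$.

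Such a $W$ has at least $2^{j-1}$ examples of each label, which gives the first inequality in (1). For the second, apply Lemma II.2(a) to $W_p\subseteq W$. There are at most $2n$ choices of an informative variable and of the side with the smaller bound. The two sides of $W$ have rank at least $j-1$ and are thinned independently. Thus (1) holds with $\nu_j=n$.

Apply Lemma III.0 with $L=\ln(2n/\delta)$ and $J=\lceil\log(L/p)\rceil+10$. The asserted upper bound follows whenever

$$r(S)<J+\tau(r(S'))+r(S').\tag{4}$$

Let $a$ be the largest nonnegative integer with $J+\tau(a)+a\le r(S)$. If there is none, (4) always holds. Otherwise (4) fails only if $r(S')\le a$, and the lemma gives $\operatorname{Prob}\{r(S_p)\le a\}\le e^{-L}\le\delta/2$.

By Markov's inequality, $|S_p|\le m'$ with probability at least $1/2$. Conditioned on any such size, $S_p$ is distributed as a random subsample of $S'$. Therefore $\operatorname{Prob}\{r(S')\le a\}\le2\operatorname{Prob}\{r(S_p)\le a\}\le\delta$. ■

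If the examples are drawn independently from one distribution, $S'$ may be taken to be the first $m'$ of them. The estimate is then available before the rest are drawn. Applying the theorem to each half of a doubled sample gives the following.

**Corollary III.2:** For any target and any distribution, let $k_1,k_2$ be the ranks of two independent random samples of the same size. With probability at least $1-2\delta$,

$$|k_1-k_2|\le\log\ln(2n/\delta)+\log\log(\min(k_1,k_2)+2)+14.$$

### 3. Thinned parity

For parity the number of possible root variables falls with the dimension, and we obtain a better bound.

**Lemma III.3:** Let $S$ be the truth table of parity on $n$ variables. For $0<p\le1$, put $z=\log(1/p)$ and $u=\log(p2^n)-\log\log(z+4)$. Then

$$r(S_p)\ge u-\log\log u-C$$

with probability tending to 1 as $u\to\infty$, uniformly in $n$ and $p$.

**Proof:** Let $F(j,a)$ be the probability that thinned parity on $j$ variables has rank at most $a$. Fixing a variable leaves parity or its complement. So (1) holds with $\nu_j=j$, by Lemma II.2(a).

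Take $L=3\log(z+4)$ and $J=\lceil z+\log L\rceil+10$. Then $J\le4(z+4)$, so $1+\ln(2J)\le L$. Hence

$$\ln(2(J+i))\le\ln(2J)+\ln(i+1)\le L\log(i+2),$$

and Lemma III.0 applies.

We have $n-J=u+O(1)$. Put $a=n-J-\tau(n-J)$, which equals $u-\log\log u+O(1)$. For large $u$ the cube contains a subcube of dimension $J+\tau(a)+a$. Thus $\operatorname{Prob}\{r(S_p)\le a\}\le e^{-\log(a+2)}$, which tends to 0. ■

## IV. Upper Bounds on the Rank

### 1. Two random models

We treat random instances and random labels together.

In the *Poisson model* with intensity $0<\rho\le2$, each point of a cube receives an independent Poisson($\rho$) number of copies. Let $Y_d$ be the set of occupied points of a $d$-dimensional cube. Put

$$z=\log(2/\rho),\qquad s=\lfloor\tfrac12\log(z+4)\rfloor,\qquad \ell=2s,\qquad d_0=\lfloor z+\log s\rfloor.$$

Then $s\ge1$, $\ \ell/2<\rho2^{d_0}\le\ell$, and $d_0\ge2^\ell-5$.

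**Lemma IV.0:** There is an absolute integer constant $\kappa\ge0$ such that, for all $\rho$ and all $b\ge0$,

$$\operatorname{Prob}\{\sigma(Y_{d_0+b})>\kappa+b\}\le\tfrac14(\tfrac34)^b.$$

**Proof:** In dimension $d_0$, generate the model by drawing $N$ independent uniform points, where $N$ is Poisson with mean at most $2s$. Call the draw *regular* if, for every choice of between 2 and $s$ of these points, some coordinate distinguishes the first chosen point from all the others.

For one choice and one coordinate, this happens with probability at least $2^{-s}$. Given $N\le s^2$, the draw is therefore irregular with probability at most

$$(s^2+1)^se^{-d_02^{-s}}\le(s^2+1)^se^{3-2^s}.$$

In a regular draw, any set of at most $s$ points can be split off one point at a time, so it has separation rank at most 1. Use Lemma II.2(c) with this $s$ for regular draws, and with 2 in place of $s$ for the others. Since $N^2\le N^4/s^4$ when $N>s^2$, we get

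$$E\,4^{\sigma(Y_{d_0})}\le4+\frac{16EN^2}{s^2}+4s^4(s^2+1)^se^{3-2^s}+\frac{4EN^4}{s^4}.$$

The right side is at most $4^\kappa$ for an absolute constant $\kappa$.

Put $\pi_b=\frac14(\frac34)^b$. We claim that $\operatorname{Prob}\{\sigma(Y_{d_0+b})>\kappa+b+i\}\le\pi_b4^{-i}$ for all $i\ge0$. For $b=0$ this is Markov's inequality. For the next dimension, split on a fixed variable. The whole can exceed $\kappa+b+1+i$ only if both halves exceed $\kappa+b+i$, or one half exceeds $\kappa+b+i+1$. The probability of this is at most

$$\pi_b^216^{-i}+2\pi_b4^{-i-1}\le\pi_{b+1}4^{-i}.\qquad■$$

In the *function model*, each point of a cube receives an independent fair label. For this model we put $\ell=1$ and $d_0=\kappa=0$.

**Definition IV.1** *(The cost of saving $t$ units)*: Let $t,b\ge0$. In the Poisson model, a cube of dimension $d_0+t+b$ is *$(t,b)$-good* if its occupied set has separation rank at most $\kappa+b$. In the function model, it is $(t,b)$-good if its function has rank at most $b$. In either model put

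$$G_t(b)=-\ell^{-1}\ln\operatorname{Prob}\{\text{the cube is }(t,b)\text{-good}\},\qquad y_t=\sup_bG_t(b).$$

### 2. Combining subcubes

Part (c) of the next lemma is the main step. An unlikely saving becomes likely once there are enough subcubes in which it could occur.

**Lemma IV.2:** The following hold in both models.

a) $G_0(b)\le\frac14(\frac34)^b$ and $G_t(0)\le2^t$.

b) $G_t(b)\le G_t(b-1)+G_{t-1}(b)$ for $t,b\ge1$.

c) Let $t\ge1$, $a\ge0$ and $g\ge8$ be integers with $G_t(a)\le g/(12\log g)$. Then

$$G_t(a+g)\le2\sum_{i=a+1}^{a+g}G_{t-1}(i)+2^{t+1+a-g/2}+2^{-g/2}.$$

**Proof:** a) In the function model, $G_0(b)=0$ and $G_t(0)=(2^t-1)\ln2$. In the Poisson model the first bound follows from Lemma IV.0, since $\ell\ge2$ and $-\ln(1-v)\le2v$ for $0\le v\le1/2$. For the second, the cube is empty with probability at least $e^{-\ell2^t}$.

b) Split on a fixed variable. It suffices that the first half be $(t,b-1)$-good and the second $(t-1,b)$-good. These events are independent.

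c) Put $b=a+g$ and $d=d_0+t+b$. We first construct a family $\mathcal A$ of subcubes of codimension $g$, any two of which share at most a fraction $2^{-g/2}$ of their points, such that

$$|\mathcal A|\ge\max\bigl(2^g,\ 2^{\ell g/(4\log g)}\bigr).\tag{5}$$

If $\ell\le4\log g$, take the $2^g$ disjoint subcubes obtained by fixing the first $g$ variables. This case includes the function model.

Otherwise, form $g$ disjoint blocks of $q=\lfloor d/g\rfloor$ variables. Since $d\ge d_0+g\ge2^\ell$, we have $q/4\ge2^\ell/(8g)\ge2^{\ell/2}$. A word in $\{1,\dots,q\}^g$ selects one variable from each block, and defines the subcube on which these variables equal 1. At most $2^gq^{g/2}$ words differ from a given word in fewer than $g/2$ places. Greedy selection, as in Gilbert [1952], gives at least $(q/4)^{g/2}\ge2^{\ell g/4}$ words that differ pairwise in at least $g/2$ places. Their subcubes have the required properties.

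Let $A\in\mathcal A$, and order its $g$ defining literals. Let $A^i$ be the subcube on which the first $i-1$ literals are true and the $i$th is false. Define two events:

- $E_A$: the subcube $A$ is $(t,a)$-good.
- $H_A$: for each $1\le i\le g$, the subcube $A^i$ is $(t-1,b-i+1)$-good.

If both occur, the joining rule applied for $i=g,g-1,\dots,1$ shows that the whole cube is $(t,b)$-good. The subcubes $A,A^1,\dots,A^g$ are disjoint. So $E_A$ and $H_A$ are independent, with probabilities

$$\alpha=e^{-\ell G_t(a)},\qquad \beta=\exp\Bigl(-\ell\sum_{i=a+1}^bG_{t-1}(i)\Bigr).$$

The geometric mean of the two bounds in (5) is at least $2^{g/2}e^{\ell g/(12\log g)}$. By hypothesis, then, $|\mathcal A|\alpha\ge2^{g/2}$.

Put $\omega=\ell2^{t+a-g/2}$. We claim that $\operatorname{Prob}(E_A\cap E_{A'})\le\alpha^2e^{2\omega}$ for $A\ne A'$. For disjoint subcubes this follows from independence. Otherwise we are in the Poisson model, and $A\cap A'$ is unoccupied with probability at least $e^{-\omega}$.

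Let $D_A$ be the event that the occupied points of $A\setminus A'$ have separation rank at most $\kappa+a$. Define $D_{A'}$ symmetrically. If $D_A$ occurs and $A\cap A'$ is unoccupied, then $E_A$ occurs. Hence $\operatorname{Prob}(D_A)\le\alpha e^\omega$, and likewise for $D_{A'}$. These two events are independent, and $E_A\cap E_{A'}$ implies both. This proves the claim.

Let $Z$ count the $A$ for which both $E_A$ and $H_A$ occur. Dropping the events $H_A$ from the second moment gives

$$\operatorname{Prob}\{Z>0\}\ge\frac{(EZ)^2}{E(Z^2)}\ge\frac{(|\mathcal A|\alpha\beta)^2}{|\mathcal A|\alpha+|\mathcal A|^2\alpha^2e^{2\omega}}\ge\beta^2\exp(-2\omega-2^{-g/2}).$$

Take logarithms and divide by $\ell\ge1$. ■

### 3. The dimension at which a saving becomes likely

Put $\theta_t=10^{-(t+1)}$. Call an integer $T$ a *$t$-threshold* if $T\ge\theta_t^{-2}$ and $G_t(b)\le2^{-\theta_tb}$ for all $b\ge T$. Every larger integer is then also a $t$-threshold.

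**Lemma IV.3:** The following hold in both models.

a) If $T$ is a $t$-threshold, then $G_t(b)\le2^{-\sqrt b}$ for $b\ge T$, and

$$\sum_{b\ge T}G_t(b)\le2,\qquad y_{t+1}\le2^{t+1}+Ty_t+2.$$

b) Let $T'$ be a $(t-1)$-threshold. Every integer $T$ with $T\ge100T'$ and $T\ge15y_t\log T$ is a $t$-threshold.

c) The number $B_t=2^{2^{t+5}}$ is a $t$-threshold, and $y_t\le B_t$.

**Proof:** We use $\sum_{i\ge v}2^{-\theta i}\le(2/\theta)2^{-\theta v}$ for $0<\theta\le1$.

a) The first two claims follow from $T\ge\theta_t^{-2}$. By Lemma IV.2(a,b), $y_{t+1}\le2^{t+1}+\sum_bG_t(b)$, which gives the third.

b) Let $b\ge T$, $a=\lfloor b/5\rfloor$ and $g=b-a$. Then $g/(12\log g)\ge b/(15\log b)\ge y_t$, so Lemma IV.2(c) applies. Every index in its sum exceeds $b/5\ge T'$. Also $\theta_{t-1}/5=2\theta_t$ and $a-g/2\le-b/5$. Thus

$$G_t(b)\le(4\cdot10^t+2^{t+1}+1)\,2^{-2\theta_tb}\le\theta_t^{-1}2^{-2\theta_tb}\le2^{-\theta_tb}.$$

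The last step uses $b\ge100T'\ge\theta_t^{-2}$.

c) Put $U_t=2^{2^{t+5}-t-11}$. We show by induction that $U_t$ is a $t$-threshold and that $U_t\ge15y_t\log U_t$. For $t=0$, use Lemma IV.2(a). If the statement holds for $t$, part (a) gives $y_{t+1}\le U_t^2$. Since $\log U_{t+1}\le2^{t+6}$,

$$U_{t+1}=2^{t+10}U_t^2\ge\max(100U_t,\ 15y_{t+1}\log U_{t+1}).$$

Part (b) completes the induction. Finally, $y_t\le U_t\le B_t$. ■

**Lemma IV.4:** In the Poisson model on $n$ variables, put $u=\log(\rho2^n)-\log\log(z+4)$. If $u$ exceeds an absolute constant, then

$$\operatorname{Prob}\{\sigma(Y_n)\le u-\log\log u+C\}\ge\exp\bigl(-2^{-\sqrt u/2}\log(z+4)\bigr).$$

**Proof:** Put $v=n-d_0$, so that $v=u+O(1)$. Take $t=\lfloor\log\log(v/2)\rfloor-5$ and $b=v-t$. Then $b\ge v/2\ge\max(B_t,u/4)$, so $G_t(b)\le2^{-\sqrt u/2}$ by Lemma IV.3. It remains to note that $\kappa+b=u-\log\log u+O(1)$ and $\ell\le\log(z+4)$. ■

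## V. The Rank of a Uniform Sample

Define

$$\Lambda(n,m)=\log m-\log\log(n-\log m+4)-\log\log\log m.$$

By *persistent noise* of rate $\eta$ we mean that each entry of the truth table is flipped independently with probability $\eta$, once, before sampling. For $\eta=1/2$ the result is a uniformly random target.

**Theorem V.0:** Let $(\log n)^2\le m\le2^n$, and draw $m$ independent uniform instances. Let $Y$ be the set of these instances and $S$ the labelled sample. Each of the following holds with high probability, uniformly in $m$.

a) $\sigma(Y)\le\Lambda(n,m)+C$. Hence $r(S)\le\Lambda(n,m)+C$ for all targets simultaneously.

b) If the target is the parity of all $n$ variables, then $r(S)\ge\Lambda(n,m)-C$.

c) If any fixed target is subjected to persistent noise of constant rate $0<\eta\le1/2$, then $r(S)\ge\Lambda(n,m)-C_\eta$.

Here $C$ is absolute and $C_\eta$ depends only on $\eta$.

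**Proof:** In each use of Lemma III.3 or IV.4 below,

$$u=\log m-\log\log(n-\log m+4)+O(1).$$

Since $m\ge(\log n)^2$, this lies between $\frac12\log m-O(1)$ and $\log m+O(1)$. Thus $u\to\infty$ and $u-\log\log u=\Lambda(n,m)+O(1)$.

a) Suppose first that $m\ge n$. Draw a Poisson($2m$) number of uniform points. This is the Poisson model with $\rho=2m/2^n$ and $z=n-\log m$. Here $u=\Omega(\log n)$, so the probability in Lemma IV.4 tends to 1. Fewer than $m$ points are drawn with probability at most $e^{-m/4}$. Monotonicity gives the claim.

Now suppose $m<n$. Put $n'=\lfloor\sqrt n\rfloor$ and form $n'$ disjoint blocks of $n'$ variables. On one block, Lemma IV.4 with $\rho=2m/2^{n'}$ gives success probability at least $n^{-o(1)}$. Subtract $e^{-m/4}$ to pass to exactly $m$ points. Subtract also $m^22^{-n'}$, which bounds the probability that two instances agree on the block. Both corrections are $n^{-\omega(1)}$.

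So, with probability at least $n^{-o(1)}$, a tree of rank at most $\Lambda(n,m)+C$ using only that block separates $Y$. The $n'$ blocks are independent, so with high probability one of them succeeds.

b) Draw a Poisson($m/2$) number of points. With high probability there are at most $m$. Each instance is present independently with probability $p=1-\exp(-m/2^{n+1})$, which lies between $m/2^{n+2}$ and $m/2^{n+1}$. Apply Lemma III.3.

c) In the same draw, each instance is present with its parity label with probability at least $\eta p$, independently of the other instances. The sample can therefore be coupled to contain parity thinned at rate $\eta p$. Apply Lemma III.3 again. ■

**Corollary V.1** *(Sharpness of the pilot estimate)*: Let $S$ be the truth table of parity, so that $m=2^n$ and $r(S)=n$. Let $S'$ be as in Theorem III.1.

a) If $(\log n)^2\le m'\le2^{n/3}$, then with high probability

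$$r(S)=r(S')+\log(m/m')+\log\log n+\log\log(r(S')+2)+O(1).$$

b) If $m'=m/2$, then with high probability $r(S)-r(S')\ge\log\log n-O(1)$.

**Proof:** a) With high probability $m'$ independent instances are distinct. So Theorem V.0 gives $r(S')=\Lambda(n,m')+O(1)$, which is $\Theta(\log m')$. Rearranging gives the claim.

b) With high probability $2^n$ independent instances cover more than half of the cube. Given its size, the covered set is uniform. Apply Theorem V.0(a) and monotonicity. ■

Thus, at fixed confidence, neither double logarithm in Theorem III.1 can be given a coefficient smaller than 1.

## VI. The Rank of a Random Target

For a complete random truth table, our upper and lower recurrences concern the same probabilities. This lets us locate the rank more precisely. Throughout this section we use the function model.

Let $F(j,a)$ be the probability that a random function of $j$ variables has rank at most $a$. By Lemma II.2(a), it satisfies (1) with $p=1$ and $\nu_j=j$. Since $G_t(b)=-\ln F(t+b,b)$,

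$$G_t(b)\ge G_t(b-1)+G_{t-1}(b)-\ln(2(t+b))\qquad(t,b\ge1).\tag{6}$$

Lemma III.0(b), with $L=6$ and $J=13$, gives

$$y_{t+13}\ge2^{2^t}.\tag{7}$$

Let $T_t$ be the least $t$-threshold. In this section put $w_t=\lfloor y_t/2^{t+8}\rfloor$.

**Lemma VI.0:**

a) For all large $t$, there is $b_t\le T_{t-1}$ such that $G_{t+1}(b_t+i)\ge iy_t/4$ for $0\le i\le w_t$.

b) For all large $t$, $T_t\le2^{t+10}y_t$.

c) There is a real constant $\gamma$ such that $\log\log y_t=t+\gamma+o(1)$.

**Proof:** a) By Lemmas IV.2(b) and IV.3(a), $G_t(b)\le G_t(T_{t-1})+2$ for $b\ge T_{t-1}$. So some $b_t\le T_{t-1}$ has $G_t(b_t)\ge y_t-2$.

By Lemma IV.3(c), $b_t+w_t\le2B_t$. In this range the term subtracted in (6) is at most $2^{t+6}$ at levels $t$ and $t+1$. For large $t$ and $i\le w_t$, it follows that

$$G_t(b_t+i)\ge y_t-2-i2^{t+6}\ge y_t/2.$$

By (6) and (7), $G_{t+1}$ gains at least $y_t/2-2^{t+6}\ge y_t/4$ at each of these steps. This proves (a), and also

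$$y_{t+1}\ge w_ty_t/4\ge y_t^2/2^{t+11}.\tag{8}$$

b) Let $T=\max(100T_{t-1},\lceil2^{t+9}y_t\rceil)$. If $T\ge B_t$, it is a $t$-threshold by Lemma IV.3(c). Otherwise $\log T\le2^{t+5}$, and it is one by Lemma IV.3(b). Hence, for large $t$,

$$\frac{T_t}{100^t}\le\max\Bigl(\frac{T_{t-1}}{100^{t-1}},\ \frac{2^{t+10}y_t}{100^t}\Bigr).$$

By (7) and (8), the last expression in the maximum is eventually increasing and tends to infinity. This proves (b).

c) Part (b) and Lemma IV.3(a) give $y_{t+1}\le2^{t+11}y_t^2$ for large $t$. Together with (8),

$$|\log y_{t+1}-2\log y_t|\le t+11.$$

The successive differences of $2^{-t}\log y_t$ are therefore summable, as in Aho and Sloane [1973]. The limit is positive by (7). Write it as $2^\gamma$. ■

**Theorem VI.1** *(Two-point concentration)*: There is a constant $\gamma$ such that, for every fixed $0<\varepsilon<1/2$, a uniformly random Boolean function $f$ of $n$ variables satisfies, with high probability,

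$$\lfloor\log\log n-\gamma-\varepsilon\rfloor\ \le\ n-r(f)\ \le\ \lfloor\log\log n-\gamma+\varepsilon\rfloor.$$

**Proof:** We have $\operatorname{Prob}\{n-r(f)\ge t\}=\exp(-G_t(n-t))$.

First let $t=\lfloor\log\log n-\gamma-\varepsilon\rfloor$. Lemma VI.0(b,c) gives $\log\log T_t\le\log\log n-\varepsilon+o(1)$. So $n-t\ge T_t$ for large $n$, and $G_t(n-t)\to0$ by Lemma IV.3(a). This proves the left inequality.

Now let $t=\lfloor\log\log n-\gamma+\varepsilon\rfloor$ and $b=n-t-1$. We must show that $G_{t+1}(b)\to\infty$. Since

$$\log\log T_{t-1}\le\log\log n-(1-\varepsilon)+o(1),$$

we have $b>b_t$ for large $n$. If $b\le b_t+w_t$, Lemma VI.0(a) gives $G_{t+1}(b)\ge y_t/4$, which tends to infinity. Otherwise that lemma and (6) give

$$G_{t+1}(b)\ge w_ty_t/4-n\ln(2n).$$

Here $\log\log(w_ty_t/4)=t+1+\gamma+o(1)\ge\log\log n+\varepsilon-o(1)$. Thus $w_ty_t/4\ge n^{2^\varepsilon-o(1)}$, and this bound also tends to infinity. ■

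In particular, the rank takes a single value with high probability whenever $\log\log n-\gamma$ stays bounded away from the integers.

## VII. Sample Size with an Estimated Rank

Kim [1993] bounds the error of pruning from rank $k$ to rank $r\ge1$, under the uniform distribution, by a number $\mu_{k,r}$ with

$$1-2\mu_{k,1}=2^{1-k},\qquad 1-2\mu_{k,r}=2^{r-k}\Bigl(1+\frac{k-r}4\Bigr)\quad(r>1).$$

For $k\ge r$, put

$$M(k)=\frac{2\{(en/r)^r\ln(8n)+\ln(2/\delta)\}}{\varepsilon^2(1-2\mu_{k,r})^2},$$

and put $M(k)=M(r)$ for $k<r$. Theorem VI.2 of that paper prescribes $M(n)$ examples. The proposed improvement is to require only $m\ge M(k)$, where $k$ is the rank of the induced tree.

We do not use the accuracy claim of that theorem, which needs a further restriction on the target. For example, every tree of rank 1 errs on at least a quarter of the instances of the parity of two variables, whatever the sample size. The following result concerns only how far the formula can be lowered.

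**Corollary VII.0:** Fix $r\ge1$ and $0<\varepsilon,\delta<1$. Let $S$ consist of $m=m(n)$ uniform examples of a uniformly random target. There are constants $c,C>0$ such that:

a) if $m\le cM(n)/(\log n)^2$, then $m<M(r(S))$ with high probability;

b) if $m\ge CM(n)/(\log n)^2$, then $m\ge M(r(S))$ with high probability.

**Proof:** The function $M$ is nondecreasing. For large $n$ it satisfies $M(k)\ge n$, and $M(k)=\Omega(4^k/k^2)$ for $k\ge1$. If $k=n-\log\log n+O(1)$, then $M(k)=\Theta(M(n)/(\log n)^2)$.

Part (b) follows from $r(S)\le r(f)$ and Theorem VI.1. For (a), we use Theorem V.0(c) with $\eta=1/2$ and consider three cases.

Case 1: $m<n$. Then $m<M(r(S))$ always.

Case 2: $n\le m\le2^n$. With high probability $r(S)\ge\log m-2\log\log m-O(1)$. So $M(r(S))=\Omega(m^2/(\log m)^6)$, which exceeds $m$ for large $n$.

Case 3: $m>2^n$. With high probability the first $2^n$ examples already have rank at least $n-\log\log n-O(1)$. So $M(r(S))=\Omega(M(n)/(\log n)^2)$, and it suffices to take $c$ small. ■

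## VIII. Summary and Conclusions

For $(\log n)^2\le m\le2^n$ uniform examples, we have determined the largest rank that any target induces, up to an additive constant and with high probability. Parity attains it, and so does any fixed target under persistent noise of constant rate. The rank of a random function is concentrated on two values. For almost all targets, even exact knowledge of the induced rank lowers Kim's exponential sample size by only a factor of order $\log^2n$. For particular targets the rank may be much smaller, and Theorem III.1 bounds it from a pilot sample under any distribution.

We have not optimized the additive constants or computed $\gamma$. Also, the example that attains the pilot estimate uses an exponentially small fraction of the data. When the pilot is half of the sample, our results place the worst-case loss of rank, at fixed confidence, between $\log\log n-O(1)$ and $2\log\log n+O(1)$. It remains open whether that loss is at most $\log\log k+O(1)$ for every sample of rank $k$, independently of the number of variables.
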